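\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\rk}{rk}
\newcommand{\R}{\mathbb{R}}

\title{An Elementary Proof of the Rank Condition for\\
Structural Singular Vector Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We give a short, self-contained proof of the rank condition of Funovits and
Braumann for the noise parameters of a singular structural vector
autoregression under affine restrictions. The condition is sufficient for
local identifiability at every parameter point, and necessary at every
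regular point, i.e.\ where the rank is locally constant. An exact midpoint
identity produces the matrix in the condition and proves sufficiency.
Necessity follows by minimizing one function over a ball. No implicit
function theorem or differential equation is needed. The original statement
does not mention regularity, and we show by example that necessity fails
without it. At every point, regular or not, the condition is equivalent to
local injectivity of the identifying equations.

\textbf{Keywords:} Stochastic singularity, structural vector autoregressive
models, local identifiability, rank condition

\textbf{JEL classification:} C32, C50

\section{Introduction}

Structural vector autoregressive (SVAR) models with fewer shocks than
variables arise from dynamic factor models \citep{FGLR09} and from linearized
equilibrium models. Their innovation covariance matrix is singular, and
counting equations is then a poor guide to identifiability. The main result
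of \citet[Proposition 1]{FB19}, henceforth FB, is a rank condition which
replaces the count. In this article, we simplify its proof.

For non-singular SVAR models, rank conditions are treated in \citet{AG97},
\citet[Chapter 9]{Lut05}, and \citet{Luc06}. The proof in FB follows the
standard route. It establishes a lemma on the consistency of the restrictions
with the singularity, computes a Jacobian by matrix calculus, and invokes
\citet[Theorem 6]{Rot71}. By that theorem, a point near which the Jacobian has
constant rank is locally identifiable if and only if the Jacobian has full
column rank. The difficult half is necessity. It is usually proved by
constructing a curve of equivalent parameters, either from the constant rank
theorem or by integrating a vector field in the kernel of the Jacobian.

We use none of these results. The identifying equations become quadratic once
the impact matrix $A_0^{-1}B$ is taken as a variable in place of $B$. The
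difference of two covariance matrices is therefore \emph{exactly} a linear
function of the difference of the parameters, and its coefficient matrix is
the one in FB, evaluated at a midpoint. Sufficiency is immediate from this.
For necessity, no curve has to be constructed: the first order condition at
the minimum of a single function is enough. The consistency condition turns
out to hold automatically.

Both devices are borrowed. The midpoint identity for quadratic maps is the
well-known short proof of the theorem of \citet{Wan80} on the Jacobian problem
in degree two, see \citet{BCW82}. The minimization adapts the penalty proof of
the Lagrange multiplier rule in \citet{McS73}, of which \citet{HS25} give a
recent version. For multiplier rules under constant rank, see \citet{Jan84}
and \citet{AHM11}. Our contribution is the change of variables which makes the
first device available, and the resulting proof.

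The statement in FB needs two qualifications. It speaks of a unique solution,
and this has to be read locally, as the surrounding text and the proof in FB
indicate. It also omits the constant rank hypothesis of Rothenberg's theorem,
and without this hypothesis its ``only if'' part is false. (That a rank
deficient Jacobian need not imply non-identifiability is known for other
models, see \citealp{SB83}.) We prove the ``if'' part at all points and the
``only if'' part at all regular points. This includes everything that the
appeal to Rothenberg's theorem yields.

The article proceeds as follows. Section 2 fixes the model and the notion of
identifiability, and section 3 contains the midpoint identity. In section 4,
we state the rank condition, show in a New-Keynesian model that both
qualifications are needed, and briefly treat the system parameters. The
proofs are collected in the Appendix.

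We write $A'$ for the transpose, $\rk(A)$ for the rank, and $\|\cdot\|$ for
the Euclidean norm. The operators $\vc$ and $\vech$ stack the columns of a
matrix and of its lower triangle, and $D_n^+$ is the pseudo-inverse of the
duplication matrix. The only rules needed are
\begin{equation}\label{eq:rules}
\vc(EWF')=(F\otimes E)\vc(W)
\quad\text{and}\quad
2D_n^+\vc(W)=\vech(W+W'),
\end{equation}
the second for $W\in\R^{n\times n}$.

\section{Model}

We first describe the parameters and their restrictions, and then define
identifiability. The system is
\[
A_0y_t=A_1y_{t-1}+\cdots+A_py_{t-p}+B\varepsilon_t ,
\]
where $y_t$ is $n$-dimensional, $(\varepsilon_t)$ is white noise with
covariance matrix $I_q$, $q<n$, the matrix $A_0$ is invertible, and
$B\in\R^{n\times q}$ has rank $q$. The system is assumed to be stable. The
system parameters are $A_+=(A_1,\ldots,A_p)$, and the noise parameters are
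$\theta=\vc(A_0,B)\in\R^{n^2+nq}$. We put
\[
K=A_0^{-1}B,\qquad \sigma(\theta)=\vech(KK'),
\]
and write $\tilde A_0,\tilde B,\tilde K$ for the matrices belonging to another
point $\tilde\theta$. The admissible noise parameters form the set
\[
\Theta=\{\theta : C_N\theta=c_N,\ \det(A_0)\neq0,\ \rk(B)=q\},
\]
which is open in the affine space $\{C_N\theta=c_N\}$. FB take $C_N$ to be
block-diagonal, with blocks $C_{A_0}$ and $C_B$, and of full row rank. Here,
$C_N$ is arbitrary.

The second moments of $(y_t)$ determine the innovation covariance matrix
$\Sigma_u=KK'$. A \emph{solution} is a point of $\Theta$ at which $\sigma$
equals $\vech(\Sigma_u)$. A solution is \emph{locally identifiable} if it has
a neighborhood containing no other solution.

\section{A Midpoint Identity}

For an invertible $A\in\R^{n\times n}$ and any $K\in\R^{n\times q}$, define
\[
H(A,K)=2D_n^+\begin{pmatrix}-KK'\otimes A^{-1} & K\otimes A^{-1}\end{pmatrix},
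\qquad
J(A,K)=\begin{pmatrix}H(A,K)\\ C_N\end{pmatrix}.
\]
We abbreviate $H_\theta=H(A_0,A_0^{-1}B)$ and $J_\theta=J(A_0,A_0^{-1}B)$. At
a solution, $J_\theta$ is the matrix in Proposition 1 of FB. Its connection
with $\sigma$ is given in

\begin{lem}\label{lem:mid}
Let $A_0$, $\tilde A_0$, and $\hat A=\frac12(A_0+\tilde A_0)$ be invertible,
and let $\hat K=\frac12(K+\tilde K)$. Then
\begin{equation}\label{eq:mid}
\sigma(\tilde\theta)-\sigma(\theta)=H(\hat A,\hat K)\,(\tilde\theta-\theta).
\end{equation}
In particular, $H_\theta$ is the derivative of $\sigma$ at $\theta$.
\end{lem}

\section{Identifiability under Structural Restrictions}

We begin with the noise parameters, which are our main concern, and turn to
the system parameters afterwards.

\subsection{Restrictions on the Noise Parameters}

We call $\theta\in\Theta$ \emph{regular} if $\rk(J_{\tilde\theta})$ is
constant for $\tilde\theta\in\Theta$ near $\theta$. Since only admissible
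points are compared, this is implied by constancy on a full neighborhood in
$\R^{n^2+nq}$.

The result of FB involves one more matrix. Let the rows of $L$ be a basis of
the left-kernel of $\Sigma_u$, let $P$ be the orthogonal projector onto the
row space of $\mathcal N=(K',I_q)\otimes LA_0^{-1}$, and put $M=C_N(I-P)$.

\begin{prop}\label{prop:main}
Let $\theta$ be a solution. Then $c_N$ is in the image of $M$. Moreover:
\begin{enumerate}
\item[(a)] If $J_\theta$ has full column rank $n^2+nq$, then $\theta$ is
locally identifiable.
\item[(b)] If $\theta$ is regular and locally identifiable, then $J_\theta$
has full column rank.
\end{enumerate}
Thus, a regular solution is locally unique if and only if $c_N$ is in the
image of $M$ and $\rk(J_\theta)=n^2+nq$.
\end{prop}

\begin{rem}
Almost every point of $\Theta$ is regular. Indeed, let $r$ be the maximal rank
of $J_\theta$ on $\Theta$, and take a minor of order $r$ which does not vanish
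identically on $\Theta$. It is a rational function of $\theta$, so its zeros
form a relatively closed null set in $\Theta$. Outside this set, the rank
equals $r$.
\end{rem}

The midpoint identity also shows what the rank condition means when regularity
is not assumed. It characterizes uniqueness which persists under small changes
of $\Sigma_u$ and $c_N$.

\begin{prop}\label{prop:inj}
For every $\theta\in\Theta$, the matrix $J_\theta$ has full column rank if and
only if the map
$\tilde\theta\mapsto(\sigma(\tilde\theta),C_N\tilde\theta)$ is injective on
some neighborhood of $\theta$ in $\R^{n^2+nq}$. If the restrictions fix $A_0$,
this holds if and only if $\sigma$ is injective on some neighborhood of
$\theta$ in $\Theta$.
\end{prop}

\subsubsection{Illustration}

The New-Keynesian model in section 4.1.1 of FB has $A_0=I_3$, which we keep
fixed, and
\[
B=(b_{ij})=\begin{pmatrix}1&0\\-\kappa\tau&1\\-\tau&0\end{pmatrix}.
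\]
The matrices with the same covariance as $B$ are $BQ$ with $Q$ orthogonal. By
\eqref{eq:rules}, the kernel of $J_\theta$ consists of the vectors $\vc(0,Y)$
for which $YB'+BY'=0$ and $Y$ satisfies the homogeneous restrictions.
Multiplying $YB'+BY'=0$ on the right by $B(B'B)^{-1}$ shows that $Y=BS$ for
some $S$, and then $S+S'=0$. Hence $Y$ is a multiple of
\[
Y_0=B\begin{pmatrix}0&1\\-1&0\end{pmatrix}
=\begin{pmatrix}0&1\\-1&-\kappa\tau\\0&-\tau\end{pmatrix}.
\]

First, impose only $b_{12}=0$. This excludes $Y_0$, so $J_\theta$ has full
column rank. However, $-B$ is a second solution. The uniqueness in part (a) is
thus only local.

Second, impose only $b_{11}=1$ and $\kappa\tau b_{12}+b_{22}=1$. For $BQ$,
these restrictions read $Q_{11}=1$ and $Q_{22}=1$, so $B$ is the only
solution, even globally. But $Y_0$ satisfies both homogeneous restrictions,
and $J_\theta$ is rank deficient. Regularity can therefore not be dropped from
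part (b), whether uniqueness is read locally or globally.

\subsection{Restrictions on the System Parameters}

For completeness, we include the genericity result of FB (their
Proposition 2). Let $\Gamma_p$ be the covariance matrix of
$(y_{t-1}',\ldots,y_{t-p}')'$ and put $G=I_n\otimes\Gamma_p$. For given $A_0$,
the Yule-Walker equations for $a=\vc(A_+')$ have the form $Ga=g$ with $g$ in
the image of $G$.

\begin{prop}\label{prop:sys}
Let the kernel of $\Gamma_p$ have dimension $s\geq1$. For all
$C_S\in\R^{ns\times n^2p}$ outside a Lebesgue null set, the equations $Ga=g$
and $C_Sa=c_S$ have exactly one solution for every $g$ in the image of $G$ and
every $c_S\in\R^{ns}$.
\end{prop}

For $c_S=0$, existence says that $G$ maps the kernel of $C_S$ onto the image
of $G$, which is the condition in FB for the restrictions not to be
over-identifying. As in FB, the proof rests on a determinant which is a
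non-zero polynomial. We take it directly in the entries of $C_S$.

\section{Conclusion}

The rank condition for singular SVAR models follows from a midpoint identity
and the existence of a minimum on a compact set. It implies local
identifiability everywhere and is equivalent to it at regular points. At the
remaining points, which form a null set, a model may be identifiable although
the condition fails.

\appendix

\section{Proof of Lemma \ref{lem:mid}}

Put $X=\tilde A_0-A_0$, $Y=\tilde B-B$, and $Z=\tilde K-K$. Multiplying out
shows that
\[
Y=\tilde A_0\tilde K-A_0K=X\hat K+\hat AZ
\qquad\text{and}\qquad
\tilde K\tilde K'-KK'=Z\hat K'+\hat KZ'.
\]
The first equation gives $Z=\hat A^{-1}(Y-X\hat K)$. By the second equation
and \eqref{eq:rules},
\[
\sigma(\tilde\theta)-\sigma(\theta)
=2D_n^+\vc\bigl(\hat A^{-1}(Y-X\hat K)\hat K'\bigr)
=H(\hat A,\hat K)\vc(X,Y).
\]
This is \eqref{eq:mid}. Since $H(\hat A,\hat K)\to H_\theta$ as
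$\tilde\theta\to\theta$, the derivative of $\sigma$ at $\theta$ is
$H_\theta$. \qed

\section{Proof of Proposition \ref{prop:main}}

From $(LK)(LK)'=L\Sigma_uL'=0$ we get $LK=0$, and so
$\mathcal N\theta=\vc(LK+LA_0^{-1}B)=0$. Thus $P\theta=0$ and
$M\theta=C_N\theta=c_N$.

In both of the following parts, we use that a small perturbation cannot lower
the rank of a matrix, because a non-zero minor stays non-zero.

(a) For $\tilde\theta$ near $\theta$, the matrix $J(\hat A,\hat K)$ is close to
$J_\theta$ and hence has full column rank. If $\tilde\theta$ is a solution,
then $J(\hat A,\hat K)(\tilde\theta-\theta)=0$ by \eqref{eq:mid} and the
restrictions. Therefore $\tilde\theta=\theta$.

(b) Suppose that $r=\rk(J_\theta)<n^2+nq$, and choose a row vector $v'$ outside
the row space of $J_\theta$. Take $\rho>0$ so small that the compact ball
\[
U=\{\tilde\theta : C_N\tilde\theta=c_N,\ \|\tilde\theta-\theta\|\leq\rho\}
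\]
lies in $\Theta$, contains no solution other than $\theta$, and satisfies
\begin{equation}\label{eq:ranks}
\rk(J_{\tilde\theta})=r<\rk\begin{pmatrix}J_{\tilde\theta}\\ v'\end{pmatrix}
\qquad\text{for all }\tilde\theta\in U.
\end{equation}
The equality is regularity, and the inequality persists from
$\tilde\theta=\theta$. On the boundary sphere of $U$, the continuous function
$\|\sigma(\tilde\theta)-\sigma(\theta)\|$ has no zero and is thus bounded away
from zero. For a sufficiently large constant $k$, the function
\[
\psi(\tilde\theta)=k\|\sigma(\tilde\theta)-\sigma(\theta)\|^2
-v'(\tilde\theta-\theta)
\]
is therefore positive on this sphere. As $\psi(\theta)=0$, its minimum over
$U$ is attained at a point $\theta^*$ with $\|\theta^*-\theta\|<\rho$. There,
its derivative
\[
2k\bigl(\sigma(\theta^*)-\sigma(\theta)\bigr)'H_{\theta^*}-v'
\]
vanishes on the kernel of $C_N$, i.e.\ it is a linear combination of the rows
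of $C_N$. So $v'$ lies in the row space of $J_{\theta^*}$, contradicting
\eqref{eq:ranks}. \qed

\section{Proof of Proposition \ref{prop:inj}}

If $J_\theta$ has full column rank, the argument for part (a) applies to any
two points near $\theta$ with the same values of $\sigma$ and of
$C_N\tilde\theta$, and shows that they coincide.

Conversely, let $w=\vc(X,Y)\neq0$ satisfy $J_\theta w=0$. Put
$Z=A_0^{-1}(Y-XK)$ and, for small $|t|$,
\[
\theta(t)=\vc\bigl(A_0+tX,\ (A_0+tX)(K+tZ)\bigr)=\theta+tw+t^2\vc(0,XZ).
\]
For the pair $\theta(t),\theta(-t)$, the midpoints in Lemma \ref{lem:mid} are
$\hat A=A_0$ and $\hat K=K$, and $\theta(t)-\theta(-t)=2tw$. For $t\neq0$,
these two points are thus distinct, and they have the same image under both
$\sigma$ and $C_N$. They tend to $\theta$ as $t\to0$. If the restrictions fix
$A_0$, then $C_Nw=0$ forces $X=0$, and both points $\theta\pm tw$ lie in
$\Theta$. \qed

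\section{Proof of Proposition \ref{prop:sys}}

Let the $ns$ columns of $V$ be an orthonormal basis of the kernel of $G$. The
polynomial $C_S\mapsto\det(C_SV)$ equals one at $C_S=V'$, so it vanishes only
on a null set. The solutions of $Ga=g$ are $a_0+Vw$, where $a_0$ is a
particular solution and $w\in\R^{ns}$. If $\det(C_SV)\neq0$, exactly one $w$
satisfies $C_S(a_0+Vw)=c_S$. \qed

\end{document}
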